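\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\title{\bf The Exact Minimax Risk of Classification for Bayes Rules
with Sparse Dyadic Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Lecu\'e showed that, under a strong margin assumption with parameter $h$, a
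Bayes rule on $[0,1]^d$ with at most $2^{dK}$ nonzero dyadic coefficients per
frequency can be learnt at the rate $\log n/n$. His lower bound has order
$1/n$. We prove that, for $0<h<1$ and $\theta=\log\frac{1+h}{1-h}$, the minimax
excess risk equals
$$\frac1n\left\lfloor\frac{2^{dK}}{2^d-1}\right\rfloor
\left(\frac{\log n}{\theta}-\sqrt{\frac{\log n\,\log\log n}{h\theta}}
+o\big(\sqrt{\log n}\big)\right).$$
We also find the minimax rate for general nondecreasing bounds on the number of
coefficients, and the exact constant whenever the ratio of consecutive bounds
tends to one. A single penalized dyadic tree, tuned by hold-out, attains these
rates and leading constants without knowing the class or the margin.
\end{abstract}

\section{Introduction}

Let $\pi$ be the law of a pair $(X,Y)$ in $[0,1]^d\times\{-1,1\}$, with
marginal $P^X$, and let $\eta(x)=\PP(Y=1|X=x)$. A \emph{prediction rule} is a
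measurable map $f:[0,1]^d\to\{-1,1\}$. Its error $R(f)=\PP(f(X)\ne Y)$ is
smallest for the \emph{Bayes rule} $f^*={\rm sign}(2\eta-1)$. A
\emph{classifier} $\hat f_n$ is a rule computed from $n$ independent copies
$(X_i,Y_i)$ of $(X,Y)$, and its \emph{excess risk} is
$$\cE_\pi(\hat f_n)=\E[R(\hat f_n)-R(f^*)]=\E[\nu(\hat f_n\ne f^*)],
\qquad\text{where }\ \nu(E)=\int_E|2\eta-1|\,dP^X .$$
We fix $0<a\le1\le A<\infty$ and $0<h<1$, and we work under the two assumptions
of Lecu\'e \cite{lec06}.

\medskip\noindent
{\bf (A1)} $P^X$ has a density with values in $[a,A]$ with respect to the
Lebesgue measure $\lambda$.

\smallskip\noindent
{\bf Strong Margin Assumption (SMA)} $|2\eta(X)-1|\ge h$ almost surely.

\medskip\noindent
In \cite{lec06} the last inequality is strict. This changes no maximal risk,
as one sees by replacing $2\eta-1$ with $(1-\epsilon)(2\eta-1)+\epsilon f^*$
and letting $\epsilon\to0$. Throughout,
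$$b=2^d,\qquad \theta=\log\frac{1+h}{1-h},\qquad t_h=\frac{\log b}{\theta},
\qquad J_n=\lfloor\log_b n\rfloor .$$

Lecu\'e expands $f^*$ in indicators of dyadic cubes and allows at most $w(j)$
nonzero coefficients at frequency $j$. His main result
\cite[Theorem 5]{lec06} treats two families. For the \emph{truncated classes},
where $w$ is bounded, the minimax risk lies between $c/n$ and $C\log n/n$. For
the \emph{exponential classes}, where $w(j)$ grows like $b^{\alpha j}$, it lies
between $cn^{\alpha-1}$ and $C(\log n/n)^{1-\alpha}$. The published version
\cite{lec08} adds an adaptive classifier, again optimal up to a logarithm.

Two lines of work bear on these gaps. The first concerns empirical risk
minimization over trees, dyadic \cite{don97,sn06,bsrm07,bcdd14} or not
\cite{xgt26}. It gives oracle inequalities and rates, up to constant or
logarithmic factors. The second is the general theory of (SMA). Massart and
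N\'ed\'elec \cite{mn06} show that a logarithm is unavoidable for rich enough VC
classes, and Zhivotovskiy and Hanneke \cite{zh16} describe the risk over VC
classes through local entropy. These bounds hold up to constants, and the lower
bounds let the marginal be arbitrary. Here the marginal obeys (A1) and the VC
dimension is infinite. For the exponential classes, the order $n^{\alpha-1}$
can be deduced from known entropy bounds (\cite{mn06} for $\alpha<1/2$, and
minimization over a net as in \cite{aud04} in general), and we do not claim
that order as new.

In this paper we compute the minimax risk itself. We associate with $w$ an
explicit integer $S_n$, the largest number of internal nodes of depth at most
$J_n$ in the tree of a rule of the class. For nondecreasing $w$, the minimax
risk has order $S_n/n$, uniformly in $w$ and $n$. It is equivalent to
$t_hS_n/n$ when $w(j+1)/w(j)\to1$, and both statements are achieved adaptively.
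For the truncated classes we also obtain the second term of the expansion, with
its constant. In particular, the logarithm in Lecu\'e's upper bound is
necessary for these classes. To our knowledge, no exact constant was known for
any of these models.

Several tools are borrowed. The penalized tree is that of \cite{don97,bsrm07},
with cubic cells. Our analysis differs in treating the missed and the spurious
parts of the tree separately. The role of $\theta$ in exponential moments is an
instance of the central condition of \cite{vE15}, and the hold-out bound is
standard \cite{mas07}. The lower bound relates prediction error to information,
as in \cite{hks94,rxz19}. It uses a Jensen step from soft covering arguments
\cite{hk13} and a ``spread'' prior, a notion applied to planted subgraphs in
\cite{mnssz23}. Placing the signal just below the detection threshold is the
classical device for sparse normal means \cite{djhs92}, where higher order
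expansions go back to \cite{joh94}.

Section 2 describes the classes. Section 3 states the results and Section 4
comments on them. All theorems are proved in Section 5.

\section{Sparse Classes and Their Trees}

A \emph{cell of level $j$} is one of the $b^j$ dyadic cubes of side $2^{-j}$ in
$[0,1]^d$. The cells form a tree in which every cell has $b$ children. Rules
that agree almost everywhere are identified. A cell is \emph{mixed} for a rule
$f$ if $f$ is not constant on it. A \emph{leaf} of $f$ is a maximal cell on
which $f$ is constant. We write $m_j(f)$ for the number of mixed cells of level
$j$, and $|f|=\sum_jm_j(f)$. Under the writing convention of \cite{lec06}, the
nonzero coefficients of $f$ at frequency $j$ correspond to its leaves of level
$j$. The classes of that paper can therefore be defined as follows. Taking
integer parts, we may suppose that $w$ has integer values.

\begin{defi}
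For $w:\mathbb N\to\mathbb N$, the class $\cF_w$ consists of the rules whose
leaves cover $[0,1]^d$ up to a null set and which have at most $w(j)$ leaves of
level $j$, for every $j$. We call $w$ {\bf admissible} if
$$w(0)\ge1,\qquad w(j)\ge b-1\ \text{ for }j\ge1,\qquad
\sum_jb^{-j}w(j)<\infty,$$
and {\bf monotone} if $w(1)\le w(2)\le\cdots$.
\end{defi}

The first two conditions say that $w$ dominates the function defining the
minimal class of \cite{lec06}, and the third says that $\cF_w$ is an
``$L^1$-ball''. Let $\cP_w$ be the set of laws satisfying (A1) and (SMA) whose
Bayes rule is in $\cF_w$. The object of this paper is
$$\cR_n(w)=\inf_{\hat f_n}\sup_{\pi\in\cP_w}\cE_\pi(\hat f_n).$$

\begin{defi}
The {\bf profile} $(M_j)$ and the {\bf size} $S_n$ of an admissible $w$ are
$$M_j=\min\big(b^j,\lfloor\bar M_j\rfloor\big),\quad\text{where }\
\bar M_j=\sum_{k\ge1}b^{-k}w(j+k),\qquad\text{and}\qquad
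S_n=\sum_{j=0}^{J_n}M_j .$$
\end{defi}

\begin{pro}\label{profile}
Let $w$ be admissible. Then $m_j(f)\le M_j$ for all $f\in\cF_w$ and all $j$.
Moreover $M_0=1$, $M_j\ge1$, $b^{-j}M_j\to0$ and
$$0\le bM_j-M_{j+1}\le w(j+1).$$
If $w$ is monotone, then $(M_j)$ is nondecreasing.
\end{pro}

The {\bf truncated class} of level $K\ge1$ is given by $w_K(j)=\min(b^j,b^K)$.
Its profile satisfies
\begin{equation}\label{MK}
M_j\le M:=\left\lfloor\frac{b^K}{b-1}\right\rfloor\ \text{ for all }j,
\qquad M_j=M\ \text{ for }j\ge K.
\end{equation}
The {\bf exponential class} with exponent $0<\alpha<1$ is given by
$w_\alpha(j)=b^j$ for $j\le N_\alpha$ and
$w_\alpha(j)=\lfloor b^{\alpha j}\rfloor$ for $j>N_\alpha$. Here $N_\alpha$ is
the least integer $N\ge0$ with $b^{\alpha N}\ge b-1$. Both functions are
admissible.

\section{Minimax Risk over $\cF_w$ under (SMA)}

\subsection{Approximation Result}

Let $w$ be admissible and monotone. A \emph{skeleton} is a set of cells which
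has exactly $M_j$ cells of each level $j$, and which contains the parent (if
any) and at least one child of each of its cells. Skeletons exist because
$M_0=1$ and $M_j\le M_{j+1}\le bM_j$. A rule is \emph{attainable} if all its
mixed cells belong to one skeleton. For a rule $g$, let $\pi_g$ be the law
under which $X$ is uniform and $\E[Y|X]=hg(X)$.

\begin{theo}[Approximation]\label{approx}
Let $w$ be admissible and monotone. Every attainable rule $g$ is a limit in
$L^1(\lambda)$ of rules $f\in\cF_w$ with $m_j(f)=M_j$ for all $j$.
Consequently, every classifier satisfies
$\cE_{\pi_g}(\hat f_n)\le\sup_{\pi\in\cP_w}\cE_\pi(\hat f_n)$.
\end{theo}

\begin{rem}
An attainable rule need not be in $\cF_w$, because a branch that stops creates
additional leaves. Theorem \ref{approx} lets us use such rules in lower bounds.
It also shows that the bound $m_j(f)\le M_j$ is attained at all levels at once.
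\end{rem}

\subsection{Estimation Result}

Let $\cG_J$ be the set of rules that are constant on the cells of level $J$.
For $t>0$ we consider
\begin{equation}\label{tree}
\hat f_n^{(J,t)}\in\mathop{\rm argmin}_{g\in\cG_J}
\Big(\#\{i:g(X_i)\ne Y_i\}+t|g|\Big),
\end{equation}
with ties broken by a fixed rule. Once the observations are sorted into cells,
bottom-up pruning computes it in $O(n+b^J)$ operations.

\begin{theo}[Estimation]\label{esti}
Let $t>t_h$ and $\epsilon>0$. There is $\mu\ge1$, depending only on
$t,\epsilon,d,h,a$, with the following property. If $\pi$ satisfies (A1) and
(SMA), and if $nb^{-J}\ge\mu$, then
$$n\,\cE_\pi(\hat f_n^{(J,t)})\le(t+\epsilon)\sum_{j<J}m_j(f^*)
+\epsilon+Anb^{-J}m_J(f^*).$$
\end{theo}

\begin{rem}
Usual oracle inequalities multiply the penalty by a factor which blows up as
the penalty approaches its smallest permitted value. Here the factor stays
close to one for every $t>t_h$. This is what yields exact constants.
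\end{rem}

\subsection{Optimality and Adaptation}

\begin{theo}[Minimax risk]\label{optimal}
There are $c,C>0$, depending only on $d,h,a,A$, such that for every admissible
monotone $w$ and every $n\ge1$,
\begin{equation}\label{order}
c\,\frac{S_n}n\le\cR_n(w)\le C\,\frac{S_n}n .
\end{equation}
For every $\epsilon>0$ there is $C_\epsilon$, depending only on
$\epsilon,d,h,a,A$, such that for the same $w$ and $n$,
\begin{equation}\label{sharp}
\big|\,n\cR_n(w)-t_hS_n\big|\le\epsilon S_n+C_\epsilon M_{J_n}.
\end{equation}
\end{theo}

\begin{rem}
For large $j$ we have $\bar M_j/2\le M_j\le\bar M_j$. Exchanging two sums
shows that, as $n\to\infty$, the rate in \eqref{order} has the order of
$\sum_jw(j)\min(n^{-1},b^{-j})$. For instance, if $w(j)\sim b^j/j^2$, the rate
is $1/\log n$, whereas the lower bound of \cite[Theorem 4]{lec06} has order
$1/\log^2n$.
\end{rem}

To choose $J$ and $t$ from the data, let $n\ge3$,
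$n_2=\lfloor n/\sqrt{\log n}\rfloor$ and $n_1=n-n_2$. Compute \eqref{tree} on
the first $n_1$ observations, for all $J\le J_n$ and all $t=p/q$ with integers
$1\le p,q\le\log n$. Let $\tilde f_n$ be the candidate that makes the fewest
errors on the last $n_2$ observations. This classifier uses none of $w,h,a,A$
and costs $O(n\log^3n)$ operations.

\begin{theo}[Adaptation]\label{adapt}
For every $\epsilon>0$ there is $C_\epsilon$, depending only on
$\epsilon,d,h,a,A$, such that for every admissible monotone $w$ and every
$n\ge3$,
$$n\sup_{\pi\in\cP_w}\cE_\pi(\tilde f_n)\le(t_h+\epsilon)S_n+C_\epsilon M_{J_n}.$$
\end{theo}

\subsection{Minimax Risk for Particular Classes of Prediction Rules}

\begin{theo}\label{classes}
\begin{enumerate}[(i)]
\item For the truncated class of level $K$, as $n\to\infty$,
$$\cR_n(w_K)=\frac1n\left\lfloor\frac{2^{dK}}{2^d-1}\right\rfloor
\left(\frac{\log n}{\theta}-\sqrt{\frac{\log n\,\log\log n}{h\theta}}
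+o\big(\sqrt{\log n}\big)\right).$$
\item If $w$ is admissible and monotone, and $w(j+1)/w(j)\to1$, then
$$\cR_n(w)\sim\frac{d\log2}{n\theta}\sum_{j=1}^{J_n}
\left\lfloor\frac{w(j)}{2^d-1}\right\rfloor .$$
\item There are $c,C>0$, depending only on $d,h,a,A$, such that for every
$0<\alpha<1$ and all $n$ large enough (depending on $\alpha$),
$$\frac{c\,n^{\alpha-1}}{\alpha(1-\alpha)}\le\cR_n(w_\alpha)\le
\frac{C\,n^{\alpha-1}}{\alpha(1-\alpha)} .$$
Moreover,
$\displaystyle\lim_{\alpha\to0}\limsup_{n\to\infty}
\Big|\alpha n^{1-\alpha}\cR_n(w_\alpha)-\frac1{(2^d-1)\theta}\Big|=0$.
\end{enumerate}
Statements (ii) and (iii) also hold with $\cR_n$ replaced by the maximal risk
of $\tilde f_n$. In particular, $\tilde f_n$ attains the leading term in (i).
\end{theo}

\begin{rem}
The explicit constants do not depend on $a$ or $A$. If $w(j)\sim j^\gamma$ with
$\gamma>0$, statement (ii) gives
$\cR_n(w)\sim t_h(\log_bn)^{\gamma+1}/((\gamma+1)(b-1)n)$.
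\end{rem}

\section{Discussion}

The logarithm is the price of locating a small region where the label is
reversed. If such a region $E$ has $n\nu(E)=x$ and the margin equals $h$, it
produces a log-likelihood ratio of about $\theta x$. If it lies at the end of a
branch of length $l$, it has about $b^l$ possible positions. It thus stays
hidden as long as $x<t_hl$, and summing over the branches of a skeleton gives
$t_hS_n$. In the truncated class there are $M$ branches of length about
$\log_bn$. The second term in Theorem \ref{classes}(i) comes from the Gaussian
fluctuations of the log-likelihood ratio. In the exponential classes most
branches are short, and there is no logarithm.

This effect requires noise. If $h=1$ and $w$ is admissible and monotone, the
minimax risk has order $M_{J_n}/n$, which is $1/n$ for the truncated classes.
Indeed, the proof of the lower bound \eqref{assouad} below is valid for $h=1$.
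For the upper bound, take the deepest cell of level at most $J_n$ that contains
$x$ and some $X_i$, and predict at $x$ the label of one such observation. This
is correct on every leaf of level at most $J_n$ that contains an observation.
The risk is therefore at most
$$AM_{J_n}b^{-J_n}+AbM_{J_n}\sum_{j\le J_n}b^{-j}e^{-anb^{-j}}\le CM_{J_n}/n .$$

Some questions remain open. For a fixed exponent $\alpha$, the terms $S_n$ and
$M_{J_n}$ have the same order, so \eqref{sharp} does not identify an exact
constant. Our remainders are not uniform as $h$ tends to $0$ or $1$, and our
matching bounds do not cover oscillating functions $w$. Finally, the classifier
that attains the second term in Theorem \ref{classes}(i) uses $K$ and $h$. We
do not know whether this term can be attained adaptively.

\section{Proofs}

{\bf Proof of Proposition \ref{profile}.} The mixed cells of level $j$ of a
rule $f\in\cF_w$ are covered, up to a null set, by leaves of level greater than
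$j$. Hence $b^{-j}m_j(f)\le\sum_{i>j}b^{-i}w(i)=b^{-j}\bar M_j$, and so
$m_j(f)\le M_j$. Admissibility gives $\bar M_j\ge1$ and $b^{-j}\bar M_j\to0$.
From $b\bar M_j=w(j+1)+\bar M_{j+1}$ we get
$$b\lfloor\bar M_j\rfloor\le w(j+1)+\lfloor\bar M_{j+1}\rfloor
\le b\lfloor\bar M_j\rfloor+b-1 .$$
Since $w(j+1)\ge b-1$, it follows that
$0\le b\lfloor\bar M_j\rfloor-\lfloor\bar M_{j+1}\rfloor\le w(j+1)$. The map
$u\mapsto\min(u,b^{j+1})$ is nondecreasing and $1$-Lipschitz, so
$bM_j-M_{j+1}$ obeys the same bounds. If $w$ is monotone, then $(\bar M_j)$ is
nondecreasing, and so is $(M_j)$. \qed

\bigskip\noindent
{\bf Proof of Theorem \ref{approx}.} Let the mixed cells of $g$ lie in a
skeleton $T$. A \emph{side cell} is a cell outside $T$ whose parent is in $T$.
The side cells are disjoint, and $g$ is constant on each of them. They cover
the cube up to a null set, because $b^{-j}M_j\to0$. Every cell of $T$ contains
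cells of $T$ of all larger levels, so it contains infinitely many side cells.

Fix $r$ and enumerate $T$. For each cell of $T$ in turn, choose inside it two
side cells of level greater than $r$ that have not been chosen before, and give
them opposite labels. Keep $g$ elsewhere, and call the result $g_r$. The mixed
cells of $g_r$ are exactly those of $T$, and its leaves are the side cells.
There are $bM_j-M_{j+1}\le w(j+1)$ of them at level $j+1$. Thus $g_r\in\cF_w$,
and $\lambda(g_r\ne g)\le b^{-r}M_r\to0$. Finally $\pi_{g_r}\in\cP_w$, and a
total variation bound gives
$|\cE_{\pi_g}(\hat f_n)-\cE_{\pi_{g_r}}(\hat f_n)|\le(n+1)\lambda(g_r\ne g)$.
\qed

\bigskip
For the upper bounds, put
$$V(E)=\sum_{i=1}^nY_if^*(X_i)\1_E(X_i),\qquad
\psi(s)=\sinh s-\frac{\cosh s-1}h=\Big(1-\frac{\tanh(s/2)}h\Big)\sinh s .$$
Then $\E V(E)=n\nu(E)$, and $V(g\ne f^*)$ is the number of errors of $g$ on the
sample minus that of $f^*$. Since $\tanh(\theta/2)=h$, we have $\psi>0$ on
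$(0,\theta)$. Also $\psi(s)/s\to1$ as $s\to0$.

\begin{lem}\label{moment}
Assume (SMA) and let $0<s<\theta$.
\begin{enumerate}[(i)]
\item For every measurable set $E$, $\E e^{-sV(E)}\le e^{-\psi(s)n\nu(E)}$.
\item Let $\cH$ be a finite set of rules defined on a cell $I$, and let
$\hat g\in\cH$ minimize the number of errors on the observations in $I$. With
$E_g=\{x\in I:g(x)\ne f^*(x)\}$,
$$\E[n\nu(E_{\hat g})]\le\frac s{\psi(s)}\min_{g\in\cH}n\nu(E_g)
+\frac{\log\#\cH}{\psi(s)} .$$
\end{enumerate}
\end{lem}

\begin{proof}
With $m=|2\eta(X)-1|\ge h$, we have
$\E[e^{-sYf^*(X)}|X]=\cosh s-m\sinh s\le1-m\psi(s)$. Hence
$\E e^{-sV(E)}\le(1-\psi(s)\nu(E))^n$, which gives (i). By (i) and Jensen's
inequality, $\E\max_g\big(\psi(s)n\nu(E_g)-sV(E_g)\big)\le\log\#\cH$. Since
$\hat g$ minimizes $V(E_g)$, we also have
$\E V(E_{\hat g})\le\min_gn\nu(E_g)$. This gives (ii).
\end{proof}

\noindent
{\bf Proof of Theorem \ref{esti}.} Write $\hat f=\hat f_n^{(J,t)}$ and
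$S=\sum_{j<J}m_j(f^*)$. Every cell $I$ of level $J$ has $n\nu(I)\ge ah\mu$.

\smallskip\noindent
\emph{Step 1: decomposition.} Let $U$ be the union of the cells of level $J$
that are mixed for $f^*$. Then $\nu(U)\le Ab^{-J}m_J(f^*)$. The complement of
$U$ is partitioned by the set $\cL$ of leaves of $f^*$ of level at most $J$,
and $\#\cL\le bS+1$.

Let $\cV$ be the set of leaves of $\hat f$ of level less than $J$ that are
mixed for $f^*$. Let $\cL'$ be the set of cells in $\cL$ all of whose strict
ancestors are mixed for $\hat f$. A cell of $\cL\setminus\cL'$ is strictly
contained in a leaf of $\hat f$, and this leaf belongs to $\cV$. Put
$E_{I,y}=(I\setminus U)\cap\{f^*\ne y\}$, and write $\hat f(I)$ for the value
of $\hat f$ on $I\in\cV$. Then
\begin{equation}\label{decomp}
\nu(\hat f\ne f^*)\le\nu(U)+\sum_{I\in\cV}\nu(E_{I,\hat f(I)})
+\sum_{I\in\cL'}\nu(I\cap\{\hat f\ne f^*\}).
\end{equation}

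\smallskip\noindent
\emph{Step 2: the missed part.} Let $f'\in\cG_J$ equal $f^*$ on
$\bigcup_{I\in\cV}I\setminus U$ and $\hat f$ elsewhere. Consider a cell of
level less than $J$ on which both $\hat f$ and $f^*$ are constant. It is
disjoint from $U$ and lies in a single leaf of $\hat f$, so $f'$ is constant on
it. Therefore $|f'|\le|\hat f|+S$. Comparing $\hat f$ with $f'$ in \eqref{tree}
gives
$$\sum_{I\in\cV}V(E_{I,\hat f(I)})\le tS .$$
Let $0<\delta<1$, and choose $s_0\in(0,\theta)$ with
$c_0=\psi(s_0)-(1-\delta)s_0>0$. There are $2S$ pairs $(I,y)$ with $I$ mixed
for $f^*$ and of level less than $J$. For each of them, $E=E_{I,y}$ is empty or
contains a cell of level $J$. In both cases, Lemma \ref{moment}(i) and the
inequality $u_+\le e^{s_0u}/s_0$ show that
$$\E\big((1-\delta)n\nu(E)-V(E)\big)_+\le s_0^{-1}e^{-c_0ah\mu}.$$
Summing over all these pairs, we obtain
\begin{equation}\label{miss}
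\E\sum_{I\in\cV}n\nu(E_{I,\hat f(I)})\le
\frac{t+2s_0^{-1}e^{-c_0ah\mu}}{1-\delta}\,S .
\end{equation}

\smallskip\noindent
\emph{Step 3: the spurious part.} Since $t>t_h$, we can fix $s\in(0,\theta)$
with $z=e^{-st}<1/b$. Let $I\in\cL$ have level $J-r$, and let $y$ be the value
of $f^*$ on $I$. For the restriction $g$ to $I$ of a rule of $\cG_J$, let
$E_g=\{g\ne y\}$. Let $k(g)$ be the number of cells of level $J$ in $E_g$, and
let $|g|$ be the number of mixed cells of $g$ contained in $I$.

Suppose that $I\in\cL'$ and that $\hat f=g$ on $I$. Replacing $\hat f$ by $y$
on $I$ removes at least $|g|$ mixed cells and creates none. Hence
$V(E_g)+t|g|\le0$. By Lemma \ref{moment}(i), this inequality has probability at
most $z^{|g|}e^{-\psi(s)n\nu(E_g)}$. Put $\zeta=e^{-\psi(s)ah\mu/2}$. Using
$u\le(2/\psi(s))e^{\psi(s)u/2}$, we get
$$\E\big[\1_{\{I\in\cL'\}}\,n\nu(I\cap\{\hat f\ne f^*\})\big]
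\le\frac{2u_r}{\psi(s)},\qquad\text{where }\
u_r=\sum_{g\not\equiv y}z^{|g|}\zeta^{k(g)} .$$
We have $u_0=\zeta$. Separate the constant rule $-y$, and describe each other
rule by its restrictions to the $b$ children. This gives
$$u_{r+1}\le\zeta+z\big((1+u_r)^b-1\big).$$
Fix $q\in(zb,1)$ and $u^*>0$ such that $z((1+u)^b-1)\le qu$ on $[0,u^*]$. If
$\mu$ is so large that $\zeta\le(1-q)u^*$, induction gives
$u_r\le\zeta/(1-q)$ for all $r$. Therefore
\begin{equation}\label{spurious}
\E\sum_{I\in\cL'}n\nu(I\cap\{\hat f\ne f^*\})\le
\frac{2\zeta\,(bS+1)}{(1-q)\psi(s)} .
\end{equation}
Insert \eqref{miss} and \eqref{spurious} in \eqref{decomp}. The theorem follows
by taking first $\delta$ small and then $\mu$ large. \qed

\bigskip
We now prepare the lower bounds. A set $B$ is identified with the rule
$2\1_B-1$, and the corresponding law is written $\pi_B$. Let
$W(E)=\sum_iY_i\1_E(X_i)$, where the sum runs over the sample under
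consideration. The likelihood ratio of a sample from $\pi_B$ with respect to a
sample from $\pi_\emptyset$ is $e^{\theta W(B)}$. The Kullback--Leibler
divergence satisfies $\KL(\pi_f\|\pi_g)=\theta h\,\lambda(f\ne g)$.

A \emph{branch} is a sequence of cells $I_0\supset I_1\supset\cdots$ in which
each cell is a child of the previous one. Given a branch and
$0\le u<\lambda(I_0)$, write $u=\sum_{i\ge1}e_i\lambda(I_i)$ with digits
$e_i\in\{0,\dots,b-1\}$, using a finite expansion when possible. The union over
$i\ge1$ of $e_i$ siblings of $I_i$ is a subset of $I_0$ of measure $u$. We call
it a \emph{digit set}. Its mixed cells inside $I_0$ all lie on the branch. If
$u$ is a multiple of $b^{-J}$, it is a union of cells of level $J$.

Let $B$ be a union of cells of level $J$. We say that $B$ is
\emph{$\kappa$-spread} if, for every set $\Gamma$ of its cells of level $J$, at
least $\kappa\,\#\Gamma$ cells are strict ancestors of an element of $\Gamma$.
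An automorphism of the tree of cells of level at most $J$ acts on the cube by
translating the cells of level $J$. It preserves $\lambda$ and maps skeletons
to skeletons.

\begin{lem}\label{info}
Let $N>n$ be an integer, $\mu=Nb^{-J}$ and $\kappa=h\mu/t_h$. Let $B$ be a
$\kappa$-spread union of $k$ cells of level $J$, and let $\sigma$ be a uniform
random automorphism. Every classifier based on $n$ observations satisfies
$$\E_\sigma\,\cE_{\pi_{\sigma B}}(\hat f_n)\ge\frac{t_h\kappa k}N
\left(1-\frac N{N-n}\cdot\frac{\log(4b)+\theta\sqrt\mu}{\theta h\mu}\right).$$
\end{lem}

\begin{proof}
Let $P_\sigma=\pi_{\sigma B}^{\otimes N}$, $P_0=\pi_\emptyset^{\otimes N}$ and
$\bar P=\E_\sigma P_\sigma$. Let $Q$ be the law of $N$ observations generated
as follows. The first $n$ are drawn from $\pi_\emptyset$. Given these, the
others are drawn independently from $\pi_{\hat f_n}$. By the chain rule,
$$\KL(P_\sigma\|Q)=n\theta h\lambda(B)
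+(N-n)\theta\,\cE_{\pi_{\sigma B}}(\hat f_n),
\qquad\KL(P_\sigma\|P_0)=N\theta h\lambda(B).$$
The identity
$\E_\sigma\KL(P_\sigma\|Q')=\E_\sigma\KL(P_\sigma\|\bar P)+\KL(\bar P\|Q')$
holds for $Q'=Q$ and for $Q'=P_0$. Subtracting, and using
$\KL(\bar P\|Q)\ge0$, we find
$$\E_\sigma\,\cE_{\pi_{\sigma B}}(\hat f_n)\ge h\lambda(B)
-\frac{\KL(\bar P\|P_0)}{\theta(N-n)} .$$
Since $h\lambda(B)=h\mu k/N=t_h\kappa k/N$, it remains to prove that
\begin{equation}\label{KLbound}
\KL(\bar P\|P_0)\le k\big(\log(4b)+\theta\sqrt\mu\big).
\end{equation}

Let $\E_B$ denote expectation under $\pi_B^{\otimes N}$. By symmetry,
$\KL(\bar P\|P_0)=\E_B\log\E_\sigma e^{\theta W(\sigma B)}$. Condition on all
the $X_i$ and on the labels of those in $B$. For each $\sigma$, the variable
$e^{\theta W(\sigma B\setminus B)}$ then has mean one. Jensen's inequality
gives
$$\KL(\bar P\|P_0)\le\E_B\log\E_\sigma e^{\theta W(\sigma B\cap B)} .$$

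Let $\Gamma$ be a nonempty set of cells of level $J$ in $B$. Call a strict
ancestor of $\Gamma$ \emph{unary} if exactly one of its children meets
$\Gamma$. At most $\#\Gamma-1$ strict ancestors are not unary, so the number
$u$ of unary ones is at least $(\kappa-1)\#\Gamma$. The orbit of $\Gamma$ has
at least $b^u$ elements. This follows by induction from the bottom of the tree:
the orbit inside a cell is at least as large as the product of the orbits
inside its children, and is $b$ times this product at a unary cell. Now
$\sigma^{-1}\Gamma$ is uniform on the orbit, and only $2^k$ sets of cells of
level $J$ are contained in $B$. Hence
$$\PP(\sigma B\cap B=\Gamma)\le\PP(\sigma^{-1}\Gamma\subset B)
\le2^kb^{-(\kappa-1)\#\Gamma},$$
and this also holds for $\Gamma=\emptyset$. Summing over $\Gamma$, we get
$$\E_\sigma e^{\theta W(\sigma B\cap B)}\le
2^k\prod_{I}\big(1+b\,e^{\theta W(I)-\kappa\log b}\big),$$
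where $I$ runs over the $k$ cells of $B$. Under $\E_B$, the variable
$\theta W(I)$ has mean $\theta h\mu=\kappa\log b$ and variance at most
$\theta^2\mu$. Since $\log(1+be^v)\le\log(2b)+|v|$, we obtain \eqref{KLbound}.
\end{proof}

\begin{lem}\label{build}
Let $w$ be admissible and monotone, $\kappa>0$ and $J\ge1$. There is an
attainable $\kappa$-spread union of $k$ cells of level $J$ with
$$(\kappa+1+b)\,k\ge\sum_{j<J}M_j-(\kappa+1)M_{J-1}.$$
\end{lem}

\begin{proof}
Take a skeleton $T$, and choose for each of its cells one child in $T$ as its
successor. This partitions $T$ into branches. Exactly $M_{J-1}$ of them start
at a level less than $J$. For such a branch $\gamma$, let $l_\gamma$ be the
number of its cells of level less than $J$. Then
$\sum_\gamma l_\gamma=\sum_{j<J}M_j$.

Put $k_\gamma=\lfloor l_\gamma/(\kappa+1)\rfloor$. If $k_\gamma\ge1$, define
$r_\gamma$ by $b^{r_\gamma-1}\le k_\gamma<b^{r_\gamma}$. Then
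$1\le r_\gamma\le k_\gamma\le l_\gamma$, so $\gamma$ has a cell $I_\gamma$ of
level $J-r_\gamma$. We \emph{keep} $\gamma$ if $I_\gamma$ is maximal for
inclusion among these cells. The kept cells $I_\gamma$ are disjoint. In each of
them, take a digit set $B_\gamma$ of measure $k_\gamma b^{-J}$ along $\gamma$.
Let $B$ be the union of these sets, and let $k$ be the sum of the kept
$k_\gamma$. All mixed cells of $B$ are in $T$, so $B$ is attainable.

Suppose that $\Gamma$ contains a cell of $B_\gamma$. The cells of $\gamma$ from
its start down to $I_\gamma$ are then strict ancestors of $\Gamma$. There are
$l_\gamma-r_\gamma+1\ge\kappa k_\gamma$ of them. Since the branches are
disjoint, $B$ is $\kappa$-spread.

A branch that is kept, or has $k_\gamma=0$, satisfies
$l_\gamma\le(\kappa+1)(k_\gamma+1)$. These branches contribute at most
$(\kappa+1)(k+M_{J-1})$ to $\sum_\gamma l_\gamma$. Any other branch $\gamma$
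has $I_\gamma\subsetneq I_{\gamma'}$ for some kept $\gamma'$. As $I_{\gamma'}$
is not on $\gamma$, the whole of $\gamma$ lies inside $I_{\gamma'}$. This cell
contains at most $b^{r_{\gamma'}}\le bk_{\gamma'}$ cells of level less than
$J$. The other branches therefore contribute at most $bk$.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{optimal}.} \emph{Upper bound in \eqref{sharp}.} Let
$\mu$ be given by Theorem \ref{esti} for $t=t_h+\epsilon/2$ and tolerance
$\epsilon/2$. If $n<\mu$, then $n\cR_n(w)\le\mu$. Otherwise choose $J$ with
$\mu\le nb^{-J}<b\mu$, so that $0\le J\le J_n$. Theorem \ref{esti} and
Proposition \ref{profile} give
\begin{equation}\label{upper}
n\sup_{\pi\in\cP_w}\cE_\pi(\hat f_n^{(J,t)})\le
(t_h+\epsilon)S_n+(\epsilon+Ab\mu)M_{J_n}.
\end{equation}

\smallskip\noindent
\emph{Lower bound in \eqref{sharp}.} Fix $0<\delta<1$. Choose $\mu_0\ge2$ such
that, for all $\mu\ge\mu_0$ and with $\kappa=h\mu/t_h$,
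$$\frac2\delta\cdot\frac{\log(4b)+\theta\sqrt\mu}{\theta h\mu}\le\delta,
\qquad\frac\kappa{\kappa+1+b}\ge1-\delta .$$
Since $S_n\le(J_n+1)M_{J_n}$, bounded values of $n$ are absorbed by
$C_\epsilon$. We may thus assume that $n\ge\max(b\mu_0,1/\delta)$. Let
$N=\lceil(1+\delta)n\rceil$. Then $N\le2n$, $N\le(1+2\delta)n$ and
$N/(N-n)\le2/\delta$. Choose $J$ such that $\mu=Nb^{-J}$ lies in
$[\mu_0,b\mu_0)$. Then $1\le J\le J_n$ and $J_n-J\le1+\log_b\mu_0$. Hence
$$\sum_{j<J}M_j\ge S_n-(2+\log_b\mu_0)M_{J_n}.$$
Take $B$ from Lemma \ref{build}, with $\kappa=h\mu/t_h$. All the sets
$\sigma B$ are attainable. Theorem \ref{approx} and Lemma \ref{info} yield
$$n\cR_n(w)\ge\frac{1-\delta}{1+2\delta}\,t_h\kappa k
\ge\frac{(1-\delta)^2}{1+2\delta}\,t_hS_n-C'M_{J_n},$$
where $C'$ depends only on $\delta,d,h$. Taking $\delta$ small proves
\eqref{sharp}.

\smallskip\noindent
\emph{Proof of \eqref{order}.} The upper bound follows from \eqref{sharp} and
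$M_{J_n}\le S_n$. For the lower bound we add a hypercube argument, as in
\cite{lec06}. Take the cells of level $J_n$ of a skeleton, give independent
uniform labels to their children, and put $-1$ elsewhere. This rule is
attainable. Each child contains no observation with probability
$(1-b^{-J_n-1})^n\ge(1-\frac1{n+1})^n\ge1/e$, and its label is then independent
of the sample. The children have total measure
$M_{J_n}b^{-J_n}\ge M_{J_n}/n$. Therefore
\begin{equation}\label{assouad}
n\cR_n(w)\ge\frac h{2e}M_{J_n}.
\end{equation}
With $\epsilon=t_h/2$, the bounds \eqref{sharp} and \eqref{assouad} give
$t_hS_n/2\le(1+2eC_\epsilon/h)\,n\cR_n(w)$. \qed

\bigskip\noindent
{\bf Proof of Theorem \ref{adapt}.} Fix a rational $t\in(t_h,t_h+\epsilon/4)$,
and let $\mu$ be given by Theorem \ref{esti} with tolerance $\epsilon/4$. For
large $n$, the value $t$ is in the grid and $n_1\ge\mu$. As in \eqref{upper},
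one fixed candidate then has excess risk at most
$\big((t_h+\epsilon/2)S_n+(\epsilon+Ab\mu)M_{J_n}\big)/n_1$. There are
$O(\log^3n)$ candidates. Apply Lemma \ref{moment}(ii) to the last $n_2$
observations, conditionally on the first $n_1$. We get
$$n\cE_\pi(\tilde f_n)\le\frac s{\psi(s)}\,\frac n{n_1}
\Big((t_h+\epsilon/2)S_n+(\epsilon+Ab\mu)M_{J_n}\Big)
+\frac{O(\sqrt{\log n}\,\log\log n)}{\psi(s)} .$$
Fix $s$ with $(t_h+\epsilon/2)s/\psi(s)<t_h+\epsilon$. We have $n/n_1\to1$ and
$S_n\ge\log_bn$. The claim follows for all $n\ge n_0$, where $n_0$ does not
depend on $w$. For $n<n_0$, use $n\cE_\pi(\tilde f_n)\le n_0M_{J_n}$. \qed

\bigskip\noindent
{\bf Proof of Theorem \ref{classes}, (ii) and (iii).} In (ii), suppose first
that $w$ is bounded. It is then eventually constant, and
$M_j=\lfloor w(j)/(b-1)\rfloor$ for large $j$. If $w$ is unbounded, dominated
convergence gives $\bar M_j/w(j)\to1/(b-1)$, because $w(j+k)/w(j)\le(3/2)^k$
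for large $j$. In both cases $M_j\sim\lfloor w(j)/(b-1)\rfloor$ and
$M_{j+1}/M_j\to1$. Hence $M_{J_n}=o(S_n)$, and we conclude by \eqref{sharp} and
Theorem \ref{adapt}.

In (iii), put $w^-(j)=\inf_{i\ge j}w_\alpha(i)$ and
$w^+(j)=\max_{i\le j}w_\alpha(i)$. These functions are admissible and monotone.
They satisfy $w^-\le w_\alpha\le w^+$, with equality for large $j$. For both of
them,
$$M_{J_n}\sim\frac{b^{\alpha J_n}}{b^{1-\alpha}-1},\qquad
S_n\sim\frac{M_{J_n}}{1-b^{-\alpha}},\qquad
b^{-\alpha}n^\alpha\le b^{\alpha J_n}\le n^\alpha .$$
The product $(b^{1-\alpha}-1)(1-b^{-\alpha})$ lies between two positive
multiples of $\alpha(1-\alpha)$ that depend only on $d$. As $\alpha\to0$, it is
equivalent to $\alpha(b-1)\log b$, and
$\lim_nM_{J_n}/S_n=1-b^{-\alpha}$ tends to $0$. Theorems \ref{optimal} and
\ref{adapt} now give both assertions. \qed

\bigskip\noindent
{\bf Proof of Theorem \ref{classes}, (i).} Let $M$ be as in \eqref{MK}, and put
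$$L=\log n,\qquad\Lambda=L/\theta,\qquad
x_0=\Lambda-\sqrt{\Lambda\log\Lambda/h}.$$
Since $\log\Lambda=\log L+O(1)$, it suffices to show that
$n\cR_n(w_K)=Mx_0+o(\sqrt L)$. Fix $\epsilon>0$. Below, $n$ is large, and
constants may depend on $K,d,h,a,A,\epsilon$ but not on $\pi$. Choose $J$ with
$L^2\le nb^{-J}<bL^2$, and call the cells of level $J$ \emph{boxes}.

\smallskip\noindent
\emph{Step 1: lower bound.} Let $x=x_0-\epsilon\sqrt\Lambda$. In every box $I$,
fix a digit set $B_I$ of measure $x/(nh)$ along some branch starting at $I$.
Let $R_1,\dots,R_M$ be the cells of level $K$ of a skeleton. Draw a uniform box
$I_i\subset R_i$, independently for each $i$. Let $B=\bigcup_iB_{I_i}$, and
draw the sample from $\pi_B$. The set $B$ is attainable: by \eqref{MK}, we
obtain a skeleton by keeping the given one up to level $K$ and continuing with
a single branch in each $R_i$.

The posterior probability of $\{I_i=I\}$ is
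$$p_I=\frac{e^{\theta W(B_I)}}{b^{J-K}G_i},\qquad\text{where }\
G_i=b^{K-J}\sum_{\text{boxes }I'\subset R_i}e^{\theta W(B_{I'})} .$$
The average excess risk is minimized by a classifier that predicts $1$ on $B_I$
only when $p_I>1/2$. By Theorem \ref{approx},
$$n\cR_n(w_K)\ge x\sum_{i=1}^M\PP(p_{I_i}\le1/2).$$
Given the other boxes, $G_i$ is the likelihood ratio of the sample with respect
to the model in which $B_{I_i}$ is removed. Hence $\PP(G_i\le1/L)\le1/L$. If
$G_i>1/L$ and $p_{I_i}>1/2$, then
$$W(B_{I_i})>\frac1\theta\log\frac{b^{J-K}}{2L}=\Lambda-O(\log L)\ge x+u,
\qquad u=\sqrt{\Lambda\log\Lambda/h}+\frac\epsilon2\sqrt\Lambda .$$
Given $B$, the variable $W(B_{I_i})$ is a sum of independent terms bounded by
$1$. It has mean $x$ and variance at most $\Lambda/h$. By Bernstein's
inequality,
$$\PP\big(W(B_{I_i})\ge x+u\big)\le\exp\Big(-\frac{u^2}{2\Lambda/h+4u/3}\Big)
\le\exp\Big(-\frac{\log\Lambda}2-\frac\epsilon2\sqrt{h\log\Lambda}+o(1)\Big),$$
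which is $o(L^{-1/2})$. Thus
$n\cR_n(w_K)\ge M(x_0-\epsilon\sqrt\Lambda)-o(\sqrt L)$.

\smallskip\noindent
\emph{Step 2: the classifier.} For a box $I$, let $\cH_I$ be the set of rules
on $I$ that are constant on the cells of level $J_n$ and have at most $M$ mixed
cells at each level. Such a rule is determined by listing, in breadth-first
order, the states (mixed, $1$ or $-1$) of at most $bM(J_n-J)+1$ cells. Since
$J_n-J=O(\log L)$, the cardinality $H$ of $\cH_I$ satisfies
$\log H=O(\log L)$. Put
$$\beta=L^{-1/3},\qquad s=\theta+\beta,\qquad
\varphi=\log(\cosh s-h\sinh s),\qquad\tau=\log(nH)=L+O(\log L).$$
From $\cosh\theta-h\sinh\theta=1$ and $\sinh\theta-h\cosh\theta=h$ we get
$\varphi=h\beta+O(\beta^2)$. For $y=\pm1$, let
$$Z_y(E)=\sum_{i=1}^n(-syY_i-\varphi)\1_E(X_i).$$
The box $I$ \emph{rejects} $y$ if $Z_y(\{g\ne y\})\ge\tau$ for some
$g\in\cH_I$. On each box, the classifier $\check f_n$ predicts a label that is
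not rejected, with preference for $1$. If both labels are rejected, it uses an
empirical risk minimizer over $\cH_I$.

Let $\pi\in\cP_{w_K}$. At most $M$ boxes are mixed for $f^*$. Let $g_{I,y}$ be
the rule on $I$ which equals $y$ on the mixed cells of $f^*$ of level $J_n$,
and $f^*$ elsewhere. Then $g_{I,y}\in\cH_I$. On the set
$F_{I,y}=\{g_{I,y}\ne y\}$ we have $f^*=-y$. The mixed cells of level $J_n$
have total $\nu$-measure at most $AMb/n$.

\smallskip\noindent
\emph{Step 3: boxes that reject both labels.} Suppose that $f^*=y$ on $I$. By
(SMA), $\E e^{Z_y(E)}\le1$ for all $E\subset I$. So $I$ rejects $y$ with
probability at most $He^{-\tau}=1/n$. The use of empirical risk minimizers on
boxes that are not mixed therefore contributes at most $1$ to
$n\cE_\pi(\check f_n)$. On each mixed box it contributes $O(\log L)$, by Lemma
\ref{moment}(ii) with parameter $\theta/2$. Consequently
\begin{equation}\label{reduce}
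n\cE_\pi(\check f_n)\le O(\log L)+\sum_{I,y}x_{I,y}\,p_{I,y},
\end{equation}
where $x_{I,y}=n\nu(F_{I,y})$ and $p_{I,y}=\PP(Z_y(F_{I,y})<\tau)$.

\smallskip\noindent
\emph{Step 4: labels that are not rejected.} Fix $(I,y)$ and drop the indices.
Let $Z=Z_y(F)$, $q=nP^X(F)$ and $\Delta=x-hq$. Then $x\le q\le x/h$,
$0\le\Delta\le x$ and $q\le AbL^2$. The nonzero terms of $Z$ have absolute
value $\theta+O(\beta)$. Hence the mean and the standard deviation $\rho$ of
$Z$ satisfy
\begin{equation}\label{meanvar}
\E Z=sx-\varphi q=\theta x+\beta\Delta+O(\beta^2x),\qquad
\rho=\theta\sqrt q\,(1+O(\beta)).
\end{equation}
Put $x_1=\Lambda+\sqrt\Lambda\log\Lambda$.

Suppose first that $x\ge x_1$. Then $x/(x-\Lambda)=O(\sqrt L)$, so
\eqref{meanvar} gives $\E Z-\tau\ge\theta(x-\Lambda)/2$. By Bernstein's
inequality,
\begin{equation}\label{large}
p\le\exp\big(-c(x-\Lambda)^2/x\big)\le\exp(-c'\log^2L),
\qquad\text{and so }\ xp=o(1).
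\end{equation}

Suppose next that $x_0+\epsilon\sqrt\Lambda\le x<x_1$. Then
$c\sqrt L\le\rho\le2\theta\sqrt{\Lambda/h}$. We also have
$\sqrt q\ge\sqrt{x/h}\,(1-\Delta/x)$ and
$\sqrt x\ge\sqrt\Lambda-O(\sqrt{\log L})$, whence
$$\rho\ge\theta\sqrt{\Lambda/h}-O(L^{1/6})-O(\Delta/\sqrt L).$$
Together with \eqref{meanvar} and the definition of $x_0$, this yields
$$\E Z+\rho\sqrt{\log\Lambda}\ge L+\theta\epsilon\sqrt\Lambda
+\Delta\Big(\beta-O\big(\sqrt{\log L/L}\big)\Big)-O(L^{1/3})
\ge\tau+\frac{\theta\epsilon}2\sqrt\Lambda .$$
This is where $s>\theta$ is used. A margin larger than $h$ reduces the variance
of $Z$, and the term $\beta\Delta$ in the mean makes up for it. With
$\epsilon'=\epsilon\sqrt h/4$, we obtain
$(\tau-\E Z)/\rho\le\sqrt{\log\Lambda}-\epsilon'$. The terms of $Z$ are
bounded, so the Berry--Esseen theorem applies with error $O(1/\rho)$. Writing
$\Phi$ for the standard normal distribution function,
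$$1-p\ge1-\Phi\big(\sqrt{\log\Lambda}-\epsilon'\big)-O(L^{-1/2})
\ge\frac{c\,e^{\epsilon'\sqrt{\log\Lambda}}}{\sqrt{\Lambda\log\Lambda}}
-O(L^{-1/2})\ge\frac{3\log\Lambda}{\sqrt\Lambda}.$$
Therefore $xp\le x_1(1-3\log\Lambda/\sqrt\Lambda)\le
\Lambda-2\sqrt\Lambda\log\Lambda\le x_0$.

In the remaining case, $xp\le x<x_0+\epsilon\sqrt\Lambda$. So the bound
$xp\le x_0+\epsilon\sqrt\Lambda$ holds in all cases.

\smallskip\noindent
\emph{Step 5: conclusion.} On a box that is not mixed, $x_{I,y}$ is either $0$
or at least $ahL^2$. In the second case $p_{I,y}\le e^{-cL^2}$, by the first
inequality of \eqref{large}. Since $\sum_{I,y}x_{I,y}\le n$, these boxes
contribute $o(1)$ to \eqref{reduce}. On a mixed box,
$x_{I,1}+x_{I,-1}\ge ahL^2-O(1)$. One of the two labels therefore falls under
\eqref{large}, and the other contributes at most $x_0+\epsilon\sqrt\Lambda$.
There are at most $M$ mixed boxes, so
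$$n\sup_{\pi\in\cP_{w_K}}\cE_\pi(\check f_n)\le
M(x_0+\epsilon\sqrt\Lambda)+O(\log L).$$
As $\epsilon$ is arbitrary, this and Step 1 complete the proof. \qed

\end{document}
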